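# Sharp Computational Thresholds for Learning Diversity in Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the diversified multinomial logit (DMNL) bandit of Ann, Hwang and Oh, a given submodular function scores the diversity of an assortment. We let this function be an unknown nonnegative combination of $m$ known submodular features, to be learned from user choices alone. Regret is measured against a benchmark that receives the full effect of relevance and a fraction $\beta$ of the effect of diversity. We determine the optimal regret exponent of polynomial-time algorithms for every $\beta$. The rate is $T^{1/2}$ for $\beta\le 1/2$, $T^{2/3}$ for $1/2<\beta\le 1-1/e$, and $T$ beyond. When every assortment must have exactly $K$ items, it jumps from $T^{1/2}$ to $T$ at $\beta=1/2$. The lower bounds hold if planted clique is hard, and also if 3SAT needs nearly exponential time. With known weights, $1-1/e$ is attainable in polynomial time. With unlimited time, exact regret $\tilde O(\sqrt T)$ is attainable. The threshold $1/2$ thus arises only when a learner must both estimate and optimize efficiently.

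## 1 Introduction

A recommender that fills a page with products or films sees which one the user takes, if any. It does not see how much each item added to the appeal of the page. Yet that appeal depends on how the items fit together, and a platform seldom knows in advance whether its users want variety in genre, brand, price or something else.

Ann et al. (2026) brought such effects into the multinomial logit (MNL) bandit. In their DMNL model, a submodular diversity score makes the outside option less attractive. They ask whether the computational benefits of submodularity survive when there is no feedback on the marginal gains of individual items. Their answer is positive when the score is known up to one scalar, is strictly submodular, and satisfies a non-degeneracy condition.

We answer the question when the score itself has to be learned. Following Yue and Guestrin (2011), we take it to be a mixture of known features. This looks like a mild change. The learner can evaluate every feature on every set, the weights form a finite-dimensional regression problem, and for any given weights the greedy algorithm achieves $1-1/e$ of the best score. Nevertheless, part of that guarantee is lost, and we determine how much.

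| Best polynomial-time regret | $0\le\beta\le\frac12$ | $\frac12<\beta\le1-\frac1e$ | $1-\frac1e<\beta\le1$ |
|---|---|---|---|
| At most $K$ items | $T^{1/2}$ | $T^{2/3}$ | $T$ |
| Exactly $K$ items | $T^{1/2}$ | $T$ | $T$ |

*Table 1: Optimal exponents of the horizon $T$, allowing factors polynomial in the problem size.*

Our contributions are the following.

- **A computational barrier at one half.** We construct explicit submodular features and a hidden mixture of them. The mixture is exactly constant on every full assortment that can be found without solving a hard graph problem, and its optimum is almost twice that constant. Smaller assortments are informative but sacrifice relevance. This gives the middle column of Table 1 (Theorem 2).
- **Matching algorithms.** Two local-search algorithms attain the rates in Table 1, including both endpoints (Theorem 3). They allow adversarial contexts and non-uniform revenues. They need neither strict submodularity nor non-degeneracy, and their regret does not depend on the number of items.
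- **A consequence for submodular bandits.** For linear submodular bandits with a fixed slate size and aggregate feedback, the best polynomial-time approximation factor is $1/2$, even without noise (Corollary 2).

## 2 Related Work

**Contextual MNL bandits.** Oh and Iyengar (2019) and Lee and Oh (2024), among others, give efficient algorithms with $\sqrt T$ regret when the outside option does not depend on the assortment. Ann et al. (2026) treat the case $m=1$ of our model with uniform revenues. They bound the $\frac{e}{e+1}$-approximate regret by $\tilde O(d\sqrt{T/K})$. Remark 1 compares the two benchmarks.

**Submodular bandits.** Yue and Guestrin (2011) learn a mixture of known features at factor $1-1/e$, using feedback on each slot. Chen and Crawford (2024) study pure exploration in that model, with queries not confined to full slates. With aggregate feedback, Foster and Rakhlin (2021) obtain $\sqrt T$ regret at factor $1/2$ and $T^{2/3}$ regret at factor $1-1/e$, both by local search. Our upper bounds follow this pattern, but must also keep an unknown relevance term undiscounted.

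That pattern does not by itself indicate a barrier. For adversarial submodular rewards over sets of size at most $K$, Nikolaou and Terzi (2026) obtain $\sqrt T$ regret at $1-1/e$ in polynomial time. The $T^{2/3}$ lower bound of Tajdini et al. (2024) concerns an arbitrary unknown function and a greedy benchmark.

**Hardness of submodular maximization.** The offline threshold is $1-1/e$ (Nemhauser et al., 1978; Feige, 1998), and it can be attained in the presence of an undiscounted linear term (Sviridenko et al., 2017). The closest result to our lower bound is that of Pedramfar and Aggarwal (2026). They show that beating $1/2$ takes exponentially many queries when an arbitrary unknown function can be evaluated only on bases of a matroid. They hide the optimal set inside the oracle, in the manner of Vondrák (2013). That method is unavailable here: our features are public, and exact values on $m$ well-chosen bases determine the mixture on all bases. We show that *finding* informative bases is hard. Planted clique was used for a different submodular problem by Badanidiyuru et al. (2016).

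## 3 Preliminaries

### 3.1 Notations and Definitions

We write $S+i$ and $S-i$ for adding and removing an item, $f(i\mid S)=f(S+i)-f(S)$, and $\|x\|_H^2=x^\top Hx$. A set function is monotone submodular if $f(i\mid S)\ge f(i\mid S')\ge0$ whenever $S\subseteq S'$ and $i\notin S'$.

### 3.2 Problem Setting

**DMNL bandits with unknown diversity.** There are $N$ items and $T\ge2$ rounds. The feasible family $\mathcal S$ is one of
$$\mathcal S_\le=\{S\subseteq[N]:1\le|S|\le K\},\qquad \mathcal S_==\{S\subseteq[N]:|S|=K\}.$$
In round $t$, a possibly adaptive adversary reveals vectors $x_{ti}\in\mathbb R^d$, revenues $r_{ti}\in[0,1]$, and a vector $\mathbf g_t=(g_{t1},\dots,g_{tm})$ of nonnegative monotone submodular functions on $2^{[N]}$. The learner may evaluate $\mathbf g_t$ on any set. The parameter $w^*=[\theta^*,\lambda^*]$ is unknown and has dimension $D=d+m$.

**Definition 1 (Choice model).** Put
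$$v_{ti}=e^{x_{ti}^\top\theta^*},\qquad v_t(S)=\sum_{i\in S}v_{ti},\qquad h_t(S)=1-e^{-\mathbf g_t(S)^\top\lambda^*}.$$
When offered $S$, the user picks $i\in S$ with probability $v_{ti}/(1-h_t(S)+v_t(S))$, and otherwise picks the outside option $0$. The learner observes only this choice.

**Assumption 1 (Boundedness).** We have $\|x_{ti}\|_2\le1$, and $\|\mathbf g_t(S)\|_2\le1$ whenever $|S|\le K$. The parameter lies in $\mathcal W=\{[\theta,\lambda]:\|\theta\|_2\le1,\ \|\lambda\|_2\le1,\ \lambda\ge0\}$.

The function $h_t$ is the weight that diversity removes from the outside option. It is nonnegative, monotone and submodular, because $1-e^{-x}$ is increasing and concave.

**$\beta$-discounted regret.** For $\beta\in[0,1]$, define
$$R_t^\beta(S)=\frac{\sum_{i\in S}r_{ti}v_{ti}}{1-\beta h_t(S)+v_t(S)},\qquad \mathrm{Reg}_\beta(T)=\mathbb E\sum_{t=1}^T\Big[\max_{S\in\mathcal S}R^\beta_t(S)-R_t(S_t)\Big].$$
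Here $R_t=R^1_t$ is the true expected revenue and $S_t$ is the offered set. The regret is nondecreasing in $\beta$. At $\beta=0$ the benchmark is the ordinary MNL optimum, and $\beta=1$ gives exact regret.

An algorithm is *efficient* if it runs in time polynomial in $N,d,m,T$. It may be randomized and may know $T$. Let $\rho_\le(\beta)$ and $\rho_=(\beta)$ be the infimum of all $\rho$ for which an efficient algorithm guarantees $\mathrm{Reg}_\beta(T)\le\mathrm{poly}(N,d,m)\,T^\rho$ on $\mathcal S_\le$ and $\mathcal S_=$, respectively.

**Remark 1.** Suppose all revenues equal one. Any $K$ items earn at least $K/(K+e)$, which exceeds $e/(e+1)$ once $K\ge8$. A constant factor on the whole reward therefore says little about large assortments, and this is why we discount diversity only. Since $h_t\le1-1/e$ on feasible sets and $v_{ti}\ge1/e$,
$$\max_S R_t^{1/2}(S)\ \ge\ \frac{2K+2}{2K+1+e}\,\max_SR_t(S).$$
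For $K\ge2$ this factor exceeds the factor $e/(e+1)$ of Ann et al. (2026), and it tends to one as $K$ grows.

## 4 Main Results

### 4.1 Approximation Guarantee of Anchored Local Search

Fix a round and drop the index $t$. Let $z_i(S)=[x_i,\mathbf g(S)]$ for $i\in S$, and let $z_0(S)=0$. Under a parameter $w$, option $i\in S+0$ has probability $p(i\mid S,w)\propto e^{z_i(S)^\top w}$. For $w\in\mathcal W$ all these utilities lie in $[-1,2]$, so
$$\frac{e^{-3}}{|S|+1}\le p(i\mid S,w)\le\frac{e^3}{|S|+1}.\tag{1}$$

Choices reveal only the odds between options that are offered together. We therefore fix an *anchor* item $a$, keep it in every assortment, and measure all weights relative to it:
$$q_i(w)=e^{(x_i-x_a)^\top\theta},\qquad q_0(S;w)=e^{-z_a(S)^\top w}.$$
Let $\mathcal S^a=\{S\in\mathcal S:a\in S\}$. Two of its members are *neighbors* if they differ by adding, deleting or swapping one item. Let $S[\eta]$ contain $a$ and, independently with probability $\eta$, each other item of $S$.

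Write $\beta_\star=1-1/e$. For a *target* revenue $\zeta\in[0,1]$ and $\beta\in\{1/2,\beta_\star\}$, define the potential
$$\Phi_\beta(S;w)=\sum_{i\in S}(r_i-\zeta)q_i(w)-\zeta\,Q_\beta(S;w),$$
where
$$Q_{1/2}(S;w)=\tfrac12q_0(S;w),\qquad Q_{\beta_\star}(S;w)=\int_0^1\frac{e^{\eta-1}}{\eta}\,\mathbb E\big[q_0(S[\eta];w)-q_0(\{a\};w)\big]\,d\eta .$$

**Theorem 1 (Anchored local optima).** *Let $\beta\in\{1/2,\beta_\star\}$, and suppose that some $O\in\mathcal S^a$ has $R^\beta(O)\ge\zeta$. If no neighbor of $S\in\mathcal S^a$ raises $\Phi_\beta(\cdot\,;w^*)$ by more than $\Delta\ge0$, then*
$$R(S)\ge\zeta-\frac{e^3K\Delta}{|S|+1}.$$

The proof is in Appendix A. Linearizing at a target revenue is standard for MNL models (Rusmevichientong et al., 2010). The integral is the potential of Filmus and Ward (2014), which Sviridenko et al. (2017) combined with a linear term.

The two potentials differ in what they require of a learner. The value $\Phi_{1/2}(S)$ depends only on odds that offering $S$ reveals. The value $\Phi_{\beta_\star}(S)$ also depends on proper subsets of $S$.

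### 4.2 Algorithms

**Parameter estimation.** Let $\hat w_t\in\mathcal W$ minimize the negative log-likelihood of the first $t-1$ choices, up to additive error $1$. This is a convex problem. Let $\hat R_t$ be the expected revenue under $\hat w_t$. Let $\Sigma_t$ be the covariance matrix of $z_{ti}(S_t)$ when $i$ is uniform on $S_t+0$. Define
$$H_t=I+\sum_{s<t}\Sigma_s,\qquad b_t(S)=\alpha\max_{i,j\in S+0}\|z_{ti}(S)-z_{tj}(S)\|_{H_t^{-1}},$$
where $\alpha=C_0\sqrt{D\log T}$ and $C_0$ is a large absolute constant.

**Local search.** Given an anchor and a score function, local search starts anywhere in $\mathcal S^a$. It moves to a neighbor as long as doing so raises the score by more than $1/T$.

> **Algorithm 1 (for $\mathcal S_\le$ or $\mathcal S_=$).** In round $t$:
> 1. For every anchor $a\in[N]$ and target $\zeta\in\{0,\frac1T,\dots,1\}$, run local search with the score $\Phi_{1/2}(S;\hat w_t)+e^3(|S|+1)\,b_t(S)$.
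> 2. Offer the output that maximizes $\hat R_t(S)+3e^6K\,b_t(S)$.

The optimistic score need not be submodular. A local optimum of an upper confidence bound is an approximate local optimum of the true potential, and the error depends only on the width at that one set. This is why strict submodularity is unnecessary.

**Exploration of subsets.** To estimate $Q_{\beta_\star}(S;w)$, let $k=|S|-1$. If $k=0$, the value is zero. Otherwise draw $\eta$ uniformly from $[0,1]$ and $i$ uniformly from $S-a$, set $A=S[\eta]+i$, and record
$$\frac{k\,e^{\eta-1}}{|A|-1}\big(q_0(A;w)-q_0(\{a\};w)\big).\tag{2}$$
Let $\nu=(D^2\log^2T/T)^{1/3}$.

> **Algorithm 2 (for $\mathcal S_\le$).** In round $t$:
> 1. For every anchor and target as above, run local search with the score $\Phi_{\beta_\star}(S;\hat w_t)$. When a search first meets $S$, it estimates $Q_{\beta_\star}$ by averaging $\lceil C_0\nu^{-2}\log(NT)\rceil$ fresh copies of (2), and stores the result.
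> 2. If some scored set, sampled set or singleton $A$ has $b_t(A)>\nu$, offer it.
> 3. Otherwise, offer the output that maximizes $\hat R_t$.

### 4.3 Regret Bounds

The following assumption is used only for lower bounds.

**Assumption 2 (Computational hardness).** At least one of these statements holds.

- *Planted clique conjecture* (Jerrum, 1992; Kučera, 1995). No randomized polynomial-time algorithm distinguishes, with error at most $1/3$, the random graph $G(V,1/2)$ from the same graph with a planted clique of size $\lceil V^{1/3}\rceil$.
- *Randomized Almost-ETH* (cf. Manurangsi, 2017, revised 2026). For no $\gamma>0$ can a randomized algorithm solve $n$-variable 3SAT in time $O(2^{n^{1-\gamma}})$.

**Theorem 2 (Regret lower bounds).** *Let Assumption 2 hold, and fix $\delta>0$. No efficient algorithm guarantees $\mathrm{Reg}_\beta(T)\le\mathrm{poly}(N,d,m)\,T^{\rho-\delta}$ on all instances satisfying Assumption 1, in any of these cases:*

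*(a) $\mathcal S=\mathcal S_=$, $\beta>1/2$ and $\rho=1$;*

*(b) $\mathcal S=\mathcal S_\le$, $\beta>1/2$ and $\rho=2/3$;*

*(c) $\mathcal S=\mathcal S_\le$, $\beta>1-1/e$ and $\rho=1$.*

*This remains true when all revenues and all weights $v_{ti}$ equal one, and the features are fixed over time and given by explicit formulas.*

**Discussion of Theorem 2.** Part (c) follows easily from Feige's theorem. Parts (a) and (b) are the main results.

Their proof starts from a family of categories $B_j$. Each category has a feature that, on full assortments, equals $1$ plus a bump. The bump rises to almost $1$ when the assortment lies inside $B_j$. The hidden mixture averages many categories that all contain one unknown set $O$, so its value at $O$ is almost $2$.

So far the instance is easy, because the learner can trigger the bumps one at a time and read off their weights. We prevent this with public *masking features*, built from the rows of a Hadamard matrix. A uniform distribution on many coordinates has a Hadamard expansion of small $\ell_1$ norm. Masks of negligible total weight can therefore cancel the bumps exactly, as long as few bumps are active at once. To learn anything from a full assortment, the learner must activate many categories together, and doing so solves a hard graph problem. Appendix B gives the proof.

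**Theorem 3 (Regret upper bounds).** *Under Assumption 1, both algorithms are efficient, and:*

*(a) Algorithm 1 has $\mathrm{Reg}_{1/2}(T)=O(K^{3/2}D\sqrt T\log T)$ on $\mathcal S_\le$ and on $\mathcal S_=$;*

*(b) Algorithm 2 has $\mathrm{Reg}_{1-1/e}(T)=O\big(K(DT\log T)^{2/3}\big)$ on $\mathcal S_\le$.*

*Moreover, on both families:*

*(c) with unlimited computation, $\mathrm{Reg}_1(T)=O(D\sqrt{KT}\log T)$ is attainable;*

*(d) if $w^*$ is known, an efficient algorithm has $\mathrm{Reg}_{1-1/e}(T)=O(K)$.*

**Discussion of Theorem 3.** Parts (c) and (d) are baselines. They show that the middle column of Table 1 is explained neither by statistics alone nor by offline hardness alone. We have not optimized the dependence on $K$. Appendix C gives the proof.

**Corollary 1 (Optimal exponents).** *Under Assumption 2, the exponents $\rho_\le(\beta)$ and $\rho_=(\beta)$ are those of Table 1, for every $\beta\in[0,1]$.*

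*Proof.* Take $N=2$, $K=d=1$, $\mathbf g_t=0$ and contexts $\pm1$. This is a two-armed Bernoulli bandit, so both exponents are at least $1/2$ for every $\beta$. They are trivially at most $1$. The rest follows from Theorems 2 and 3 and monotonicity in $\beta$. ∎

The construction does not depend on the logit form, and it also gives the following.

**Corollary 2 (Linear submodular bandits).** *Suppose that the learner offers exactly $K$ items, and then earns and observes $\mathbf g(S)^\top\lambda^*$ without noise. Under Assumption 2, for all $\gamma>1/2$ and $\delta>0$, no efficient algorithm has regret $\mathrm{poly}(N,m)\,T^{1-\delta}$ against $\gamma$ times the optimum.*

The factor $1/2$ is attained by the method of Foster and Rakhlin (2021) with online linear regression, so this threshold is exact.

## 5 Conclusion

We determined the regret exponent of efficient learning in DMNL bandits with an unknown diversity function, at every discount level. Half of the effect of diversity can be captured at the usual $\sqrt T$ rate. Capturing more, up to the offline limit, requires offering incomplete assortments and costs $T^{2/3}$.

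Our hard instances use a number of features proportional to the number of items, and these features are specially designed. It remains open whether the barrier persists for narrower classes, such as coverage functions. The optimal dependence on $K$ and $D$ is also open.

# Appendix

## A Proof of Theorem 1

Let $\ell(S)=\sum_{i\in S}(r_i-\zeta)v_i$. For every $\beta\in[0,1]$,
$$\ell(S)+\zeta\beta h(S)-\zeta=\big(1-\beta h(S)+v(S)\big)\big(R^\beta(S)-\zeta\big).\tag{3}$$
On sets containing $a$, define
$$\Psi_{1/2}(S)=\tfrac12h(S),\qquad\Psi_{\beta_\star}(S)=\int_0^1\frac{e^{\eta-1}}\eta\,\mathbb E\big[h(S[\eta])-h(\{a\})\big]\,d\eta.$$
For $j\notin S$ we have
$$\Psi_{\beta_\star}(j\mid S)=\int_0^1e^{\eta-1}\,\mathbb E\,h(j\mid S[\eta])\,d\eta,\tag{4}$$
so both functions are submodular. At $w^*$ we have $q_i=v_i/v_a$ and $q_0(S)=(1-h(S))/v_a$. Hence $v_a\Phi_\beta(\cdot\,;w^*)$ equals $\ell+\zeta\Psi_\beta$ up to an additive constant.

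Pair the items of $S\setminus O$ with those of $O\setminus S$ as far as possible. Each pair gives a swap, and each unpaired item gives a deletion or an addition. Additions occur only if $|S|<|O|$, and $a$ is never removed. So these are at most $K$ moves from $S$ to neighbors. For a swap, submodularity gives
$$\Psi_\beta(S-i+j)-\Psi_\beta(S)\ge\Psi_\beta(j\mid S)-\Psi_\beta(i\mid S-i).$$
Summing over the moves,
$$Kv_a\Delta\ge\ell(O)-\ell(S)+\zeta G,\qquad G=\sum_{j\in O\setminus S}\Psi_\beta(j\mid S)-\sum_{i\in S\setminus O}\Psi_\beta(i\mid S-i).\tag{5}$$

We claim that $G\ge\beta h(O)-h(S)$.

For $\beta=1/2$, the claim follows from $\sum_{j\in O\setminus S}h(j\mid S)\ge h(O)-h(S)$ and $\sum_{i\in S}h(i\mid S-i)\le h(S)$.

For $\beta=\beta_\star$, let $F(\eta)=\mathbb E\,h(S[\eta])$, so that $F'(\eta)=\sum_{i\in S-a}\mathbb E\,h(i\mid S[\eta]-i)$. Add the terms $\Psi_{\beta_\star}(i\mid S-i)$ with $i\in(S\cap O)-a$ to both sums in $G$. Then apply (4), the inequality $h(i\mid S[\eta]-i)\ge h(i\mid S[\eta])$, and the inequality $\sum_{j\in O-a}h(j\mid S[\eta])\ge h(O)-h(S[\eta])$. This gives
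$$G\ge\int_0^1e^{\eta-1}\big(h(O)-F(\eta)-F'(\eta)\big)\,d\eta=\beta_\star h(O)-h(S)+\frac{h(\{a\})}e,$$
which proves the claim.

By (5), the claim, and (3) applied to $O$,
$$\ell(S)+\zeta h(S)-\zeta\ \ge\ \ell(O)+\zeta\beta h(O)-\zeta-Kv_a\Delta\ \ge\ -Kv_a\Delta.$$
Now (3) with $\beta=1$ yields $R(S)\ge\zeta-K\Delta\,p(a\mid S,w^*)$, and (1) finishes the proof. ∎

## B Lower Bounds

Throughout, $\epsilon\in(0,1/10]$ is a fixed rational, and instance sizes are sufficiently large in terms of $\epsilon$.

### B.1 A Hard Overlap Problem

An instance of $\mathrm{Overlap}(\epsilon)$ consists of sets $B_1,\dots,B_n\subseteq[n]$, with $n$ a power of two, and integers $K,L\in[n]$. Call a $K$-set $S$ *loud* if $|S\cap B_j|>\epsilon K/2$ for more than $L$ indices $j$, and *quiet* otherwise. The task is to distinguish two cases.

- **Yes:** some $K$-set $O$ lies in $B_j$ for at least $L^2\ln^5n$ indices $j$.
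- **No:** every $K$-set is quiet.

We use the following result.

**Fact 1** (Manurangsi, 2017; Theorem 1 of the 2026 revision). *Under Almost-ETH, no polynomial-time algorithm, given a graph on $V$ vertices and an integer $K$, distinguishes the case that the graph has a $K$-clique from the case that every $K$ vertices span at most $2^{-\sqrt{\log_2V}}\binom K2$ edges.*

The reduction behind Fact 1 is deterministic, so the randomized hypothesis rules out randomized algorithms.

**Lemma 1.** *Under Assumption 2, $\mathrm{Overlap}(\epsilon)$ has no bounded-error randomized polynomial-time algorithm.*

*Proof.* We give one reduction for each hypothesis. Each is correct with probability $1-o(1)$. Let $\mathcal N[j]$ denote the closed neighborhood of vertex $j$. In both reductions we pad with empty sets and unused items up to the least admissible $n$. Padding cannot create a loud set in a No instance.

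**From planted clique.** We use tuples of vertices, in the spirit of Alon et al. (2011). Let $K=\lceil V^{1/3}\rceil$ and $l=\lceil300\ln V\rceil$. Call a vertex $j$ *heavy* for a set $U$ if $|\mathcal N[j]\cap U|>\frac23|U|$.

We first show that in $G(V,1/2)$, with probability $1-o(1)$, every set $U$ of size $u\ge\epsilon K/2$ has fewer than $l$ heavy vertices. Suppose that $J$ consists of $l$ heavy vertices. As $l\le u/15$, at least a $0.6$ fraction of the pairs between $J$ and $U\setminus J$ are edges. By Hoeffding's inequality, this has probability at most $e^{-0.01lu}\le V^{-3u}$. There are at most $V^{2u}$ pairs $(U,J)$, and summing over $u$ proves the statement.

Put $c_0=\lceil\log_{3/2}(2/\epsilon)\rceil$, $k=6c_0+9$ and $L=V^{c_0+1}$. Create the set $\mathcal N[j_1]\cap\dots\cap\mathcal N[j_k]$ for each $k$-tuple of vertices. A planted clique lies in $K^k\ge V^{2c_0+3}\ge L^2\ln^5n$ of these sets.

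In the unplanted graph, fix a $K$-set $S$ and a tuple whose set meets $S$ in more than $\epsilon K/2$ items. Intersect $S$ with the $k$ neighborhoods in turn. At most $c_0$ steps can use a vertex that is not heavy for the current set, since each such step shrinks the set to at most two thirds of its size. Every other step has fewer than $l$ possible vertices. So there are at most $2^kV^{c_0}l^k\le L$ such tuples, and $S$ is quiet.

**From Fact 1.** Write $\delta_0=2^{-\sqrt{\log_2V}}$. We may assume $K\ge\delta_0^{-1/2}$, since otherwise a graph in the sparse case has no edges. Keep each vertex independently with probability $\ln^{12}V/K$, and create the set $\mathcal N[j]$ for each kept vertex $j$. Put $L=\lceil\ln^3V\rceil$. With probability $1-o(1)$, a $K$-clique lies in at least $\frac12\ln^{12}V\ge L^2\ln^5n$ of these sets.

In the sparse case, fix a $K$-set $S$. Let $J$ be any set of at most $K$ vertices $j$ with $|\mathcal N[j]\cap S|>\epsilon K/4$. Then $S\cup J$ spans at least $\epsilon K|J|/16$ edges. By averaging over its $K$-subsets, it spans at most $2\delta_0K^2$ edges. Hence $|J|\le32\delta_0K/\epsilon<K$, and there are at most $32\delta_0K/\epsilon$ such vertices in all.

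To treat all $S$ at once, we sparsify as in Lipton and Young (1994). By Hoeffding's inequality, some sequence $U$ of $k'=\lceil32\epsilon^{-2}\ln(4V)\rceil$ items of $S$ estimates every fraction $|\mathcal N[j]\cap S|/K$ within $\epsilon/8$. Let $J(U)$ be the set of vertices whose estimate exceeds $3\epsilon/8$. It contains every $j$ with $|\mathcal N[j]\cap S|>\epsilon K/2$, and it has size at most $32\delta_0K/\epsilon$.

The expected number of kept vertices in $J(U)$ is at most $1$. So more than $L$ are kept with probability at most $1/L!$. There are at most $V^{k'}=e^{O(\ln^2V)}$ sequences $U$. By a union bound, every $K$-set is quiet with probability $1-o(1)$. ∎

### B.2 The Masking Construction

**Lemma 2.** *From any instance of $\mathrm{Overlap}(\epsilon)$ one can construct $3n$ monotone submodular functions on $2^{[n]}$. They vanish at $\emptyset$, are at most $5$ on sets of size at most $K$, and have rational values computable in polynomial time. In the Yes case, some nonnegative combination $f$ of them, with total weight at most $2$, satisfies:*

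1. *$f(S)=f_0:=1+\frac52\epsilon$ for every quiet $K$-set $S$;*
2. *$f(O)\ge2-2\epsilon$;*
3. *$0\le f(S)\le3$ whenever $|S|\le K$.*

*Proof.* Write $s=|S|/K$, $u_j=|S\cap B_j|/K$ and $\psi(u)=\max(u-\epsilon,0)^2$.

**Category features.** On $[0,1]^2$, let
$$\phi(u,y)=2u+y-uy-u^2+\psi(u).$$
This function plays the role of the two-variable functions in Vondrák (2013) and Pedramfar and Aggarwal (2026). Its partial derivatives are $2-y-2\min(u,\epsilon)$ and $1-u$. Both are nonnegative and nonincreasing in each variable, and capping the arguments at $1$ preserves these properties. Hence
$$\phi_j(S)=\phi\big(\min(u_j,1),\ \min(s-u_j,1)\big)$$
is monotone submodular, with values in $[0,2]$. Substituting $y=1-u$ shows that
$$\phi_j(S)=1+\psi(u_j)\qquad\text{when }|S|=K.\tag{6}$$

**Masking features.** Let $P=\lceil4\epsilon^{-1}\ln n\rceil$. Define a smooth count $Z$ of the active categories by
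$$\sigma(u)=\frac{(1+u)^P}{(1+u)^P+(1+\epsilon)^P},\qquad Z=\sum_{j=1}^n\sigma(u_j).$$
For $u\ge0$, the function $\sigma$ has the following properties:

- $\sigma(u)\ge1/2$ if $u\ge\epsilon$;
- $\sigma(u)\le(1-\epsilon/4)^P\le1/n$ if $u\le\epsilon/2$;
- $|\sigma'|\le P\sigma$ and $|\sigma''|\le2P^2\sigma$, because $\sigma'=P\sigma(1-\sigma)/(1+u)$.

Fix a $C^2$ piecewise polynomial $\chi:\mathbb R\to[0,1]$ with rational coefficients that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\kappa(s)=3s-s^2/2$ for $s\le3$, and $\kappa(s)=9/2$ afterwards. Let $\xi_1,\dots,\xi_n\in\{\pm1\}^n$ be the rows of the Sylvester–Hadamard matrix. For $k\in[n]$, define
$$W_k=\chi(s)\,\chi\!\Big(\frac Z{2L}\Big)\sum_{j=1}^n\xi_{kj}\psi(u_j),\qquad\mu_k^\pm=\kappa(s)\pm\frac{W_k}\Lambda,\qquad\Lambda=C_1LP^2,$$
where $C_1$ is a large absolute integer. Our $3n$ features are the $\phi_j$ and the $\mu^\pm_k$.

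**The masks are monotone submodular.** Regard them as functions of $y\in\mathbb R^n_{\ge0}$, with $s=\sum_iy_i$ and $u_j=\sum_{i\in B_j}y_i$. A set $S$ corresponds to $y=\mathbf 1_S/K$. These functions have locally Lipschitz gradients, and second derivatives below are one-sided.

The function $W_k$ vanishes outside the closed region $\{s\le2,\ Z\le4L\}$. Inside this region, at most $8L$ indices have $u_j\ge\epsilon$, and every $u_j$ is at most $2$. So $\sum_j\xi_{kj}\psi(u_j)$ and its first and second partial derivatives are $O(L)$.

In the same region, the first partial derivatives of $Z/(2L)$ are at most $2P$ in absolute value, and the second are at most $4P^2$. By the product and chain rules, all first and second partial derivatives of $W_k$ are at most $\Lambda$ in absolute value, once $C_1$ is large enough.

For $s\le2$ we have $\kappa'\ge1$ and $\kappa''=-1$. For $s>2$ we have $\mu_k^\pm=\kappa(s)$, which is nondecreasing and concave. Therefore every first partial derivative of $\mu^\pm_k$ is nonnegative and nonincreasing in every coordinate. Integrating along coordinate segments shows that the set function is monotone submodular. It vanishes at $\emptyset$. For $|S|\le K$ it is at most $\mu_k^++\mu_k^-=2\kappa(s)\le5$.

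**The hidden mixture.** In the Yes case, let $J=\{j:O\subseteq B_j\}$ and expand $\mathbf 1_J/|J|=\sum_kc_k\xi_k$. By Cauchy–Schwarz and orthogonality,
$$\sum_k|c_k|\le\sqrt n\,\|c\|_2=|J|^{-1/2}\le\frac1{L\ln^{5/2}n}\le\frac\epsilon\Lambda.$$
The last step holds for large $n$, because $\Lambda=O(L\epsilon^{-2}\ln^2n)$.

Give weight $1/|J|$ to $\phi_j$ for each $j\in J$. Give weight $\Lambda|c_k|$ to $\mu^-_k$ if $c_k>0$, and to $\mu^+_k$ otherwise. Then add equal weights to $\mu_1^+$ and $\mu_1^-$ until the masks have total weight exactly $\epsilon$. The resulting mixture is
$$f=\frac1{|J|}\sum_{j\in J}\phi_j+\epsilon\,\kappa(s)-\chi(s)\,\chi\!\Big(\frac Z{2L}\Big)\frac1{|J|}\sum_{j\in J}\psi(u_j).$$

On a quiet $K$-set, $s=1$ and $Z\le L+1\le2L$, so both cutoffs equal one. By (6) the terms in $\psi$ cancel, leaving $1+\epsilon\kappa(1)=f_0$. The masks are nonnegative, so $f(O)\ge1+\psi(1)\ge2-2\epsilon$. Finally, $0\le f\le2+5\epsilon\le3$ on sets of size at most $K$. ∎

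### B.3 Proof of Theorem 2 and Corollary 2

Fix $\beta>1/2$. Put $c=(\beta-\frac12)/2\le\frac14$ and choose $\epsilon\le c/3$. Then $\beta(2-2\epsilon)-f_0\ge\frac52c$. We show that a learner violating (a) or (b) solves $\mathrm{Overlap}(\epsilon)$.

**The bandit instance.** Take $N=n$, $m=3n$, $d=1$, $x_{ti}=0$ and $r_{ti}=1$. Let $\mathbf g$ consist of the features of Lemma 2 divided by $5m$. Let $\tau\le1/(30n)$ be a scale chosen below. In the Yes case, let $\lambda^*$ be $5m\tau$ times the weights of $f$. Then Assumption 1 holds and $\mathbf g^\top\lambda^*=\tau f$.

With $\Gamma=K/(K+1)^2\in[\frac1{4K},\frac1K]$, every $K$-set $S$ and every $\beta'\in[0,1]$ satisfy
$$R^{\beta'}(S)=\frac K{K+1}+\Gamma\tau\big(\beta'f(S)+O(\tau)\big).\tag{7}$$
Call an assortment *short* if it has fewer than $K$ items. For large $n$, the $\beta$-regret of a single round is at least:

- $2c\Gamma\tau$ for a quiet $K$-set, by (7) and Lemma 2;
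- $\dfrac K{K+1}-\dfrac{K-1}{K-3\tau}\ge\dfrac1{4K^2}\ge2c\Gamma\tau$ for a short assortment;
- $-4\Gamma\tau$ for any assortment.

**The simulator.** Give the features to the learner and run it within its polynomial time bound. Answer each offer by a choice drawn as if $\mathbf g(S)^\top\lambda^*$ were equal to $\tau f_0$. This requires no knowledge of $O$ or $\lambda^*$, and it can be sampled with exponentially small error.

Accept as soon as the learner offers a loud $K$-set. Reject if it first offers more than $Y=\lceil20K\tau T\rceil$ short assortments, or if the run ends. A No instance is never accepted.

**Low regret forces a loud set.** Consider a Yes instance, and run the learner with its *true* feedback. Let $E$ be the event that the rule above accepts. If $E$ fails, there are two possibilities.

- No loud set is ever offered. Then the total regret is at least $2c\Gamma\tau T$.
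- More than $Y$ short assortments are offered. Then the total regret is at least $Y/(4K^2)-4\Gamma\tau T\ge\Gamma\tau T\ge2c\Gamma\tau T$.

On $E$, the total regret is at least $-4\Gamma\tau T$. Hence $\mathrm{Reg}_\beta(T)\ge\Gamma\tau T\,(2c-5\Pr(E))$, and so
$$\mathrm{Reg}_\beta(T)\le c\Gamma\tau T\quad\Longrightarrow\quad\Pr(E)\ge c/5.\tag{8}$$

**Part (a).** Take $\tau=1/(30n)$, so that $c\Gamma\tau T\ge cT/(120n^2)$. Let $T$ be a sufficiently large fixed power of $n$. Then a regret bound of $\mathrm{poly}(n)\,T^{1-\delta}$ meets the condition in (8).

There are no short assortments in this case. So the true and simulated feedback have the same law until the first loud set, and the simulator accepts with probability at least $c/5$. Independent repetitions solve $\mathrm{Overlap}(\epsilon)$, contradicting Lemma 1.

**Part (b).** Take $\tau=\frac c{15}(KT)^{-1/3}$, so that
$$c\Gamma\tau T\ge\frac{c^2}{60}K^{-4/3}T^{2/3}.$$
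Let $T$ be a sufficiently large fixed power of $n$. Then $\tau\le1/(30n)$ and $Y\le21K\tau T$, and a regret bound of $\mathrm{poly}(n)\,T^{2/3-\delta}$ meets the condition in (8).

Compare the true and simulated transcripts, both stopped when the rule accepts or rejects. Quiet $K$-sets contribute nothing to the KL divergence. On a short assortment, the two choice distributions differ only in the logit of the outside option, and by at most $3\tau$. The log-partition function has second derivative at most $1/4$ in this logit. So such a round contributes at most $(3\tau)^2/8\le2\tau^2$.

At most $Y$ short assortments are answered. By the chain rule and Pinsker's inequality, the total variation distance between the transcripts is at most
$$\sqrt{Y\tau^2}\le\sqrt{21K\tau^3T}\le c/10.$$
The simulator therefore accepts with probability at least $c/10$, again contradicting Lemma 1.

**Part (c).** Feige (1998) shows that the following is NP-hard for each $\epsilon>0$: given a set system and $K$, distinguish whether $K$ sets cover the universe or no $K$ sets cover more than a $1-1/e+\epsilon$ fraction of it. Either statement in Assumption 2 implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

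Now put $c=\epsilon=(\beta-1+1/e)/4$. Let the items be the sets, let the single feature $f$ be the covered fraction, and let $\lambda^*=\tau=1/(30n)$, where $n$ is the input size. This environment can be simulated directly. Accept if the learner offers an assortment with $f>1-1/e+\epsilon$, which is impossible in the second case.

In the first case, (7) shows that a round without such an assortment costs at least $2c\Gamma\tau$, and that every round costs at least $-4\Gamma\tau$. Here we use that, for a given value of $f$, the reward increases with the size of the assortment. So (8) holds, and the argument of part (a) applies. ∎

**Proof of Corollary 2.** Use the instance of part (a), with $\gamma$ in place of $\beta$, and answer every offer with the number $\tau f_0$. In the Yes case, a quiet set has $\gamma$-regret at least $2c\tau$, and every set has $\gamma$-regret at least $-3\tau$. The rest of the proof is that of part (a), with $\Gamma$ replaced by $1$. ∎

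## C Upper Bounds

### C.1 Technical Lemmas

The first lemma is a standard likelihood-ratio argument. The second is a form of the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

**Lemma 3.** *With probability at least $1-1/T$, we have $\|\hat w_t-w^*\|_{H_t}\le\alpha$ for all $t\le T$. On this event, for all $S$ with $|S|\le K$ and all $a,i\in S$,*
$$|\hat R_t(S)-R_t(S)|\le b_t(S),$$
$$|q_i(\hat w_t)-q_i(w^*)|\le e^3b_t(S),\qquad|q_0(S;\hat w_t)-q_0(S;w^*)|\le e^3b_t(S).$$

*Proof.* Let $\mathcal L_t$ be the negative log-likelihood of the first $t-1$ rounds. Fix $w\in\mathcal W$. Let $p_i$ and $p^*_i$ be the choice probabilities in round $s$ under $w$ and $w^*$, and put $A_s=\sum_i\sqrt{p_ip_i^*}$. Then
$$\exp\Big(\tfrac12\big(\mathcal L_t(w^*)-\mathcal L_t(w)\big)-\sum_{s<t}\log A_s\Big)$$
is a nonnegative martingale with mean one.

The quantity $\log(p_i/p_i^*)$ equals $z_{si}(S_s)^\top(w-w^*)$ plus a term that does not depend on $i$. Using (1), we get
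$$-\log A_s\ge\frac12\sum_i\big(\sqrt{p_i}-\sqrt{p^*_i}\big)^2\ge\frac18\sum_i\min(p_i,p_i^*)\log^2\frac{p_i}{p^*_i}\ge\frac{\|w-w^*\|^2_{\Sigma_s}}{8e^3}.$$

Take a $1/T$-net of $\mathcal W$ with at most $(4T)^D$ points. By Ville's inequality and a union bound, with probability at least $1-1/T$, every net point $w$ and every $t$ satisfy
$$\frac1{8e^3}\sum_{s<t}\|w-w^*\|^2_{\Sigma_s}\le\tfrac12\big(\mathcal L_t(w)-\mathcal L_t(w^*)\big)+\log\big(T(4T)^D\big).$$
Apply this to the net point $w$ nearest to $\hat w_t$. The function $\mathcal L_t$ is $2\sqrt2\,T$-Lipschitz, so $\mathcal L_t(w)-\mathcal L_t(w^*)\le4$. Also $\|w-\hat w_t\|_{H_t}$ and $\|w-w^*\|_2$ are $O(1)$. This proves the first claim.

On this event, every log-odds between two options in $S+0$ is estimated within $b_t(S)$. Log-odds lie in $[-3,3]$, which gives the bounds on $q_i$ and $q_0$. Along the segment from $w^*$ to $\hat w_t$, the derivative of the expected revenue is the covariance between the revenue and the utility error of the chosen option. These have ranges at most $1$ and $b_t(S)$, which gives the bound on $\hat R_t$. ∎

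**Lemma 4.** *Every sequence of assortments satisfies $\sum_tb_t(S_t)^2=O(KD^2\log^2T)$.*

*Proof.* Let $\bar z$ be the mean of the vectors $z_i=z_{ti}(S_t)$ over $i\in S_t+0$, and let $\omega_t=\mathrm{tr}(H_t^{-1}\Sigma_t)\le2$. For $i\ne j$,
$$\|z_i-z_j\|^2_{H_t^{-1}}\le2\|z_i-\bar z\|_{H_t^{-1}}^2+2\|z_j-\bar z\|^2_{H_t^{-1}}\le2(K+1)\omega_t.$$
Moreover, $\omega_t\le2\log(1+\omega_t)\le2\log(\det H_{t+1}/\det H_t)$. The sum telescopes to at most $2D\log(1+2T)$, and $\alpha^2=O(D\log T)$. ∎

### C.2 Proof of Theorem 3

All scores are $O(K\alpha)$ in absolute value, and every move gains more than $1/T$. So each local search takes polynomially many steps, and both algorithms are efficient.

We work on the event of Lemma 3. Its complement adds at most $1$ to the expected regret. In a fixed round, let $O$ maximize $R_t^\beta$. Call a search *correct* if its anchor lies in $O$ and its target is the largest grid point that is at most $R_t^\beta(O)$. Both algorithms run such a search, and Theorem 1 applies to it.

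**Part (a).** Let $U$ be the score of a correct search, and write $\Phi=\Phi_{1/2}(\cdot\,;w^*)$. By Lemma 3, every $A\in\mathcal S^a$ satisfies
$$\Phi(A)\le U(A)\le\Phi(A)+2e^3(|A|+1)b_t(A).$$
If $S$ is the output of this search and $S'$ is a neighbor of $S$, then
$$\Phi(S')\le U(S')\le U(S)+\tfrac1T\le\Phi(S)+2e^3(|S|+1)b_t(S)+\tfrac1T.$$
Theorem 1 gives $R_t(S)\ge R_t^{1/2}(O)-2e^6Kb_t(S)-O(K/T)$. By Lemma 3,
$$\hat R_t(S)+3e^6Kb_t(S)\ge R^{1/2}_t(O)-O(K/T).$$
The offered set maximizes the left side among the outputs, so it satisfies the same inequality. Its regret is therefore $O(Kb_t(S_t)+K/T)$. By Cauchy–Schwarz and Lemma 4, $\sum_tb_t(S_t)=O(D\sqrt{KT}\log T)$. This proves (a).

**Part (b).** Given $\eta$, the sample (2) uses a particular set $A$ with probability
$$\frac{|A|-1}{k\eta}\Pr(S[\eta]=A).$$
Hence (2) is an unbiased estimate of $Q_{\beta_\star}(S;w)$. Its absolute value is at most $e^3k$.

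The scores of Algorithm 2 are $O(K)$ in absolute value, so only $(NT)^{O(1)}$ sets are scored in the whole run. Apply Hoeffding's inequality and a union bound, with $C_0$ large. With probability at least $1-1/T$, every sample average, when evaluated at $w^*$, is within $k\nu$ of its mean. The complement of this event adds at most $1$ to the expected regret.

By Lemma 4, step 2 makes the offer in at most $O(KD^2\log^2T/\nu^2)$ rounds. Each of these rounds costs at most $1$.

In every other round, all sets used by the searches have width at most $\nu$. By Lemma 3, the stored score of each set $A$ is then within $O(|A|\nu)$ of $\Phi_{\beta_\star}(A;w^*)$. Neighbors of $S$ have at most $|S|+1$ items, and $1/T=O(\nu)$. So the output $S$ of a correct search satisfies the hypothesis of Theorem 1 with $\Delta=O((|S|+1)\nu)$. Hence $R_t(S)\ge R_t^{\beta_\star}(O)-O(K\nu)$. Selecting the output with the largest $\hat R_t$ loses at most $2\nu$ more.

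The total regret is
$$O\big(KD^2\log^2T/\nu^2+K\nu T\big)=O\big(K(DT\log T)^{2/3}\big).$$

**Part (c).** Offer a maximizer of $\hat R_t+b_t$ over all of $\mathcal S$. By Lemma 3, the exact regret of a round is at most $2b_t(S_t)$. Lemma 4 bounds the sum.

**Part (d).** Run Algorithm 2 with $\hat w_t=w^*$ and $\nu=1/T$, and omit step 2. Subsets are now evaluated but never offered, so this is also valid on $\mathcal S_=$. By the argument for (b), each round has regret $O(K/T)$. ∎
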